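\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\DO}{\mathrm{DO}}
\newcommand{\SDO}{\mathrm{SDO}}
\newcommand{\CDO}{\mathrm{CDO}}
\newcommand{\MD}{\mathrm{MD}}
\newcommand{\MAD}{\mathrm{MAD}}
\newcommand{\LC}{\mathcal{L}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\bf The High-Dimensional Limit of Directional Outlyingness
with Applications to Outlier Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multivariate outliers are often detected by projection pursuit, in which a point is as outlying as its most outlying projection. The Stahel-Donoho outlyingness (SDO) standardizes each projection by a symmetric scale. The directional outlyingness (DO) and its relatives use one-sided scales, so that their contours can follow skewed data. We determine how much of this adjustment survives in high dimensions, for every log-concave distribution. To first order none does. At a typical point, any outlyingness built from continuous location and scale functionals is a multiple of the Mahalanobis distance, and its tolerance regions do not improve on the volume radius of the classical ellipsoid. We then obtain expansions whose additive error tends to zero. The SDO equals the Mahalanobis distance, and the DO equals the Mahalanobis distance minus about $0.202$ times Mardia's skewness per dimension. The expansions extend to outliers that differ from the inliers in shape. They show that the DO can miss most of these even when they lie outside the support of the inliers, whereas the difference $\DO-\SDO$ detects them with probability tending to one.
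\end{abstract}

\section{Introduction}

Projection pursuit is one of the main ways to carry a robust univariate method over to multivariate data. Stahel (1981) and Donoho (1982) defined the outlyingness of a point as its largest robust $z$-score over all directions. At an elliptical distribution this SDO is a multiple of the Mahalanobis distance MD (see Zuo, 2003). For skewed data several authors replaced the denominator by a one-sided scale. This led to the asymmetric projection depth of Dyckerhoff (2004), the adjusted outlyingness (AO) of Brys et al.\ (2005), and the DO of Rousseeuw, Raymaekers and Hubert (2016).

In two dimensions the contours of the DO visibly follow the data. What happens in many dimensions is less clear. Rousseeuw et al.\ (2016) saw in simulations that DO and AO grow alike as the dimension $d$ increases. They attributed this to the fact that most projections are nearly gaussian (Diaconis and Freedman, 1984), which Klartag (2007) proved for all log-concave distributions.

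However, that fact does not determine the outlyingness, for three reasons. The supremum runs over all directions, including those that are far from gaussian. The natural candidate is the direction of the point itself, which is not uniformly distributed. Finally, a regular observation has an outlyingness of order $\sqrt d$ with bounded fluctuations. To know which points get flagged, we thus need the scale up to a relative error $o(d^{-1/2})$.

The closest earlier results concern one random direction at a time. Bobkov et al.\ (2020) obtained fast rates of normal approximation in uniformly random directions. Jiang et al.\ (2020) proved a central limit theorem for the inner product of two independent log-concave vectors. Hall and Li (1993) and Leeb (2013) studied conditional means and variances given a random projection, and Briend et al.\ (2023) studied halfspace depth restricted to random directions. None of these evaluates the supremum.

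Here we evaluate it for all log-concave distributions $P$, with no assumption of symmetry or independence. For $X\sim P$ and $d\to\infty$ we prove that
\begin{equation}\label{eq:intro}
\begin{aligned}
\SDO(X;P)&=\MD(X)+o_P(1),\\
\DO(X;P)&=\MD(X)-\gamma\,\beta_{1,d}/d+o_P(1),
\end{aligned}
\end{equation}
where $\beta_{1,d}$ is the skewness of Mardia (1970) and $\gamma\approx0.202$. On the inliers, the whole adjustment for skewness is therefore the subtraction of a bounded constant. We also show that no other continuous scale avoids the reduction to MD at first order. The main tool is an Edgeworth expansion that holds simultaneously in all directions near that of a data point.

Section 2 states the expansions. Section 3 applies them to tolerance regions, cutoff values and finite samples, and Section 4 discusses their scope. The proofs are collected in the supplementary material.

\section{Outlyingness in High Dimensions}

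\subsection{Univariate Setting}

Let $G$ be a standard gaussian variable, independent of everything else, with cdf $\Phi$ and density $\phi$. Put $q=\Phi^{-1}(0.75)$. The SDO uses the median and the median absolute deviation divided by $q$, denoted by MAD. The DO uses the median and the upper scale $s_a$ given by
\begin{equation}\label{eq:sa}
s_a^2(F)=\frac1\alpha\int_{\med(F)}^\infty
\min\Big\{\frac{(x-\med(F))^2}{c^2},\,s_{o,a}^2(F)\Big\}\,dF(x).
\end{equation}
Here $s_{o,a}(F)=(F^{-1}(0.75)-\med(F))/q$ and $\alpha=\int_0^\infty\min\{z^2/c^2,1\}\,d\Phi(z)$. The default tuning constant is $c=2.1$.

More generally, let $m$ and $s$ be functionals on the class $\LC$ of univariate distributions with a log-concave density. We apply them to random variables as well as to cdfs, and write $\|h\|_L=\sup_{|r|\le L}|h(r)|$. Consider the following conditions.
\begin{itemize}
\item[(A1)] Both functionals are weakly continuous on $\LC$. For $a>0$ and $b\in\R$ they satisfy $m(aU+b)=a\,m(U)+b$ and $s(aU+b)=a\,s(U)>0$.
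\item[(A2)] $m(G)=0$, $s(G)=1$, and $s(G+V)>1$ for every $V$ with law in $\LC$.
\item[(A3)] There are $L>0$ and a bounded linear functional $\ell$ on $C[-L,L]$ such that $s(F)=1+\ell(F-\Phi)+o(\|F-\Phi\|_L)$ as $F\to\Phi$ weakly within $\LC$.
\end{itemize}
Condition (A1) is a minimal requirement for robust estimators. It also covers the AO, whose scale is the distance from the median to the fence of the adjusted boxplot. Under (A3), the response of $s$ to a small amount of skewness is measured by
\[
\gamma=\ell\big(r\mapsto(1-r^2)\phi(r)/6\big).
\]

\begin{lemma}\label{lem:scales}
The pair $(\med,\MAD)$ satisfies (A1)--(A3) with $\gamma=0$. The pair $(\med,s_a)$ satisfies (A1)--(A3) with
\begin{equation}\label{eq:gamma}
\gamma=\frac1{6\alpha}\Big\{\frac1{c^2}\int_0^cz^3\,d\Phi(z)+q\,(1-\Phi(c))\Big\},
\end{equation}
which is about $0.202$ for $c=2.1$.
\end{lemma}

\subsection{Multivariate Setting}

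Let $X\sim P$ have a log-concave density on $\R^d$. The outlyingness associated with $(m,s)$ is
\begin{equation}\label{eq:O}
O(y;P)=\sup_{|v|=1}\frac{v\cdot y-m(v\cdot X)}{s(v\cdot X)}\,.
\end{equation}
The pair $(\med,\MAD)$ gives the SDO. The pair $(\med,s_a)$ gives the DO, because its lower scale is $s_b(U)=s_a(-U)$. By affine invariance we assume throughout that $P$ is \emph{isotropic}, meaning that it has mean zero and identity covariance matrix. Then $\MD(y)=|y|$.

We evaluate \eqref{eq:O} at a random point $Y\sim Q$, where $Q$ is any isotropic log-concave distribution and $Y$ is independent of $X$. The choice $Q=P$ describes inliers. Other choices describe outliers that have the right mean and covariance but the wrong shape. All limits are for $d\to\infty$ along arbitrary sequences $P=P_d$ and $Q=Q_d$, so they are uniform in both distributions.

Write $\kappa_k$ for the $k$th cumulant tensor of $X$, and $\kappa_k(u)$ for its contraction with a vector $u$ in one index. For any tensor, $|\cdot|$ is the Euclidean norm of its entries. We define the \emph{joint skewness} of $P$ and $Q$ as
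\[
\beta=\beta(P,Q)=\frac1d\sum_{i,j,k}\E[X_iX_jX_k]\,\E[Y_iY_jY_k].
\]
In particular $\beta(P,P)=\beta_{1,d}/d$.

We rely on the recent solution of the Kannan-Lov\'asz-Simonovits conjecture by Bizeul et al.\ (2026), by Song and Zhang, and by Balasubramanian and Kasiviswanathan (2026), who give an account of these concurrent works. Theorem 1.1 of the last paper states that every isotropic log-concave $X$ satisfies the Poincar\'e inequality
\begin{equation}\label{eq:KLS}
\Var f(X)\le25\,\E|\nabla f(X)|^2
\end{equation}
for all locally Lipschitz, square integrable $f$. For symmetric matrices $B$, Letwin (2026) proved that $\Var(X^TBX)\le8|B|^2$. This implies $|\kappa_3(u)|^2\le8|u|^2$, hence $|\beta|\le8$.

\subsection{Projections Near a Data Point}

Consider a deterministic sequence of points $y=y_d$, with $d$ running through an infinite set. Put $\theta=y/|y|$ and $\kappa=\kappa_3(\theta,\theta,\theta)$. We call the sequence \emph{typical} if it has the following properties.
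\begin{itemize}
\item[(T1)] $|y|/\sqrt d\to1$ and $\sqrt d\,\kappa-\beta\to0$.
\item[(T2)] For each $k\ge3$, $\kappa_k(\theta,u_2,\dots,u_k)\to0$ uniformly over unit vectors $u_2,\dots,u_k$.
\item[(T3)] With $T=c_0d^{1/4}$ and expectations taken over $X$,
\begin{align*}
\int_0^T\big|\E e^{it\theta\cdot X}-e^{-t^2/2-i\kappa t^3/6}\big|\,\frac{dt}t&=o(d^{-1/2}),\\
\int_0^T\big|\E[(X-it\theta)e^{it\theta\cdot X}]\big|\,dt&=o(d^{-1/4}).
\end{align*}
\end{itemize}
The next two lemmas say that a random point is typical.

\begin{lemma}\label{lem:cum}
For $y=Y$, the limits in (T1) and (T2) hold in probability.
\end{lemma}

\begin{lemma}\label{lem:fourier}
There is a universal constant $c_0>0$ such that, for $y=Y$, the limits in (T3) hold in probability.
\end{lemma}

From these properties we obtain control over all the directions that compete with $\theta$ in \eqref{eq:O}.

\begin{proposition}\label{prop:edge}
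Let $y_d$ be a typical sequence.

(i) For any unit vectors $w=w_d$ orthogonal to $\theta$, every subsequential weak limit of $(\theta\cdot X,w\cdot X)$ has the form $(G,V)$, where $V$ is isotropic, log-concave and independent of $G$.

(ii) For any unit vectors $v=v_d$ with $|v-\theta|\to0$, and uniformly for $r$ in bounded sets,
\[
\Pr(v\cdot X\le r)=\Phi(r)+\frac{\beta}{6\sqrt d}(1-r^2)\phi(r)+o\big(d^{-1/2}+|v-\theta|^2\big).
\]
\end{proposition}

Note that $w$ and $v$ may be chosen after seeing $y$. By (i), turning away from $\theta$ amounts to adding independent noise to a gaussian projection. Under (A2) this increases the scale, however skewed the noise is. The best direction is thus close to $\theta$, where (ii) applies.

\subsection{Expansions of the Outlyingness}

Our first theorem needs only continuity and equivariance.

\begin{theorem}\label{th:first}
Assume (A1) and put $\sigma(P)=\inf_{w\in\R^d}s(G+w\cdot X)$. Then $\sigma(P)$ lies between two positive constants that depend only on $s$, and
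\[
O(Y;P)=\frac{\MD(Y)}{\sigma(P)}\,\big(1+o_P(1)\big).
\]
\end{theorem}

The factor $\sigma(P)$ does not depend on $Q$, so it is the same for inliers and outliers. Our main result sharpens this to a vanishing additive error.

\begin{theorem}\label{th:second}
Assume (A1)--(A3). Then
\[
O(Y;P)=\MD(Y)-\gamma\,\beta(P,Q)+o_P(1).
\]
More generally, for any $r_d=o(\sqrt d)$,
\begin{equation}\label{eq:shift}
\sup_{|b|\le r_d}\frac{\big|O(Y+b;P)-\MD(Y+b)+\gamma\,\beta(P,Q)\big|}{1+|b|^2/\sqrt d}\to0
\quad\text{in probability.}
\end{equation}
\end{theorem}

Together with Lemma \ref{lem:scales} this gives \eqref{eq:intro}. A nonrandom shift $b$ raises MD by about $|b|^2/(2\sqrt d)$, so by \eqref{eq:shift} the SDO and DO respond to such shifts just as MD does.

For an illustration take the skew normal model used in the simulations of Rousseeuw et al.\ (2016). It is log-concave, and in a suitable basis its tensor $\kappa_3$ has at most one nonzero entry. Hence $\beta\to0$, and the differences between DO, SDO and MD all tend to zero.

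\section{Outlier Detection}

\subsection{The Size of Tolerance Regions}

Contours that follow the shape of the data ought to enclose the inliers in a smaller region than an ellipsoid does. In terms of the volume radius, this gain disappears.

\begin{proposition}\label{prop:vol}
Assume (A1), and let $t_d$ satisfy $\Pr(O(X;P)\le t_d)\ge1/2$. Then
\[
\liminf_{d\to\infty}\left(\frac{\vol\{y:O(y;P)\le t_d\}}{\vol\{y:\MD(y)\le\sqrt d\}}\right)^{1/d}\ge1.
\]
\end{proposition}

For comparison, the ellipsoid $\{\MD\le(1+\delta)\sqrt d\}$ has probability tending to one for every $\delta>0$. Much smaller regions may exist. In the \emph{exponential model}, where the $X_j+1$ are independent standard exponential variables, the simplex $\{x:\min_jx_j\ge-1,\ \sum_jx_j\le d^{2/3}\}$ has probability tending to one. By Stirling's formula, the corresponding ratio for this simplex tends to $\sqrt{e/(2\pi)}\approx0.66$.

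\subsection{The Power of the Cutoff Rule}

The mirror image $-X$ of an inlier is a natural test case, since it is skewed in the opposite way. Theorem \ref{th:second} yields
\[
\DO(-X;P)-\DO(X;P)=2\gamma\,\beta(P,P)+o_P(1).
\]
For $c=2.1$ the constant on the right is below $3.3$ at every log-concave $P$, while both DO values are about $\sqrt d$.

Rousseeuw et al.\ (2016) flag a point when $\log(0.1+O)$ exceeds its median by more than $\Phi^{-1}(0.995)$ times its MAD. We compute that median and MAD under $P$. They also introduced the componentwise outlyingness $\CDO(y)=(\sum_j\DO(y_j;P_j)^2)^{1/2}$, based on the marginals $P_j$, as a fast substitute for the DO.

\begin{proposition}\label{prop:power}
In the exponential model, $-X$ lies outside the support of $P$ with probability tending to one. The probability that $-X$ is flagged tends to $0.005$ for the SDO, to $1$ for the CDO, and to
\[
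\Phi\big(4\sqrt2\,\gamma-\Phi^{-1}(0.995)\big)
\]
for the DO. For $c=2.1$ this last value is about $0.076$.
\end{proposition}

So the DO misses more than 92\% of these impossible observations. The CDO finds them, but it is not affine invariant.

Theorem \ref{th:second} also provides an affine invariant remedy. The information about skewness is hidden by the fluctuations of MD, and these cancel in
\begin{equation}\label{eq:diff}
\DO(Y;P)-\SDO(Y;P)=-\gamma\,\beta(P,Q)+o_P(1),
\end{equation}
with $\gamma$ from \eqref{eq:gamma}. Fix $\delta>0$, and flag a point when $\DO-\SDO$ exceeds its median under $P$ by more than $\gamma\delta/2$. By \eqref{eq:diff} the false alarm rate of this rule tends to zero. Its power tends to one against all $Q$ with $\beta(P,Q)\le\beta(P,P)-\delta$. When $\beta(P,P)\ge\delta$, these include the mirror image of $P$ and every centrally symmetric $Q$.

\subsection{Finite Samples}

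In practice $P$ is replaced by a data set. Let $P_n$ be the empirical distribution of $n$ independent observations from $P$, after at most $\varepsilon n$ of them have been replaced by arbitrary points.

\begin{proposition}\label{prop:sample}
Let $O$ be the SDO or the DO. If $\varepsilon+\sqrt{d/n}\to0$, then
\[
\sup_{y\in\R^d}\frac{|O(y;P_n)-O(y;P)|}{1+\MD(y)}=O_P\big(\varepsilon+\sqrt{d/n}\big).
\]
\end{proposition}

Therefore $O(Y;P_n)/\MD(Y)\to1$ in probability when $n/d\to\infty$ and $\varepsilon\to0$. Theorem \ref{th:second} and \eqref{eq:diff} hold for the sample SDO and DO when $n/d^2\to\infty$ and $\varepsilon\sqrt d\to0$. Since the bound is uniform in $y$, the point $Y$ may be one of the original observations.

\section{Conclusion}

At typical points of a high-dimensional log-concave distribution, projection pursuit with any continuous location and scale reproduces a multiple of the Mahalanobis distance. For the SDO the additive error vanishes. For the DO a single number remains, the joint skewness, and the difference between the two measures isolates it.

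These results are asymptotic and come without a rate. They concern the exact supremum in \eqref{eq:O}, which software approximates with a limited number of directions. They do not cover heavy-tailed inliers such as the lognormal, or points that deviate by order $\sqrt d$ along a few strongly skewed directions. At such points a one-sided scale can still have an effect of first order.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

Below, $C$ and $c_1$ are positive constants that may change from line to line. They can depend on the order of a tensor and on $(m,s)$, but not on $d$, $P$ or $Q$. We use Pr\'ekopa's theorem that marginals of log-concave functions are log-concave, and two further standard facts (see Cule and Samworth, 2010).
\begin{itemize}
\item[(F1)] In a fixed dimension the isotropic log-concave laws form a weakly compact set with a uniform exponential tail bound. All moments are thus continuous on this set.
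\item[(F2)] If laws in $\LC$ converge weakly to $\Phi$, their densities converge uniformly to $\phi$. Since the logarithms of the densities are concave, their one-sided derivatives then converge too, so the one-sided derivatives of the densities tend to $\phi'$ uniformly on bounded sets.
\end{itemize}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:scales}}]
Put $\tau=F^{-1}\circ\Phi$ and $Z(z)=\tau(z)-\tau(0)$. Then \eqref{eq:sa} becomes
\begin{equation}\label{eq:saZ}
s_a^2(F)=\frac1\alpha\int_0^\infty\min\{Z(z)^2/c^2,\;Z(q)^2/q^2\}\,d\Phi(z).
\end{equation}
Each $F\in\LC$ is continuous and strictly increasing on its support. So the quantiles and the MAD are continuous on $\LC$, and so is $s_a$ by dominated convergence. Equivariance and positivity are clear, which gives (A1).

For (A2), let $F(x)=\E\Phi(x-V)$. Among intervals of length $2q$, only $[-q,q]$ attains gaussian measure $1/2$. Hence every such interval has $F$-measure below $1/2$, and $\MAD(F)>1$. For $s_a$ we use a strict form of the dispersive ordering of Lewis and Thompson (1981). The function $J=\phi\circ\Phi^{-1}$ is strictly concave, so
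\[
F'(x)=\E J(\Phi(x-V))<J(F(x)).
\]
This means that $\tau'>1$. Thus $Z(z)>z$ for $z>0$, and $s_a(F)>1$ by \eqref{eq:saZ}.

For (A3), put $L=c+3$, $\Delta=F-\Phi$ and $\delta=\|\Delta\|_L$. The identity $\Phi(\tau(z))+\Delta(\tau(z))=\Phi(z)$ gives $\tau(z)-z=O(\delta)$ for $|z|\le c+2$. As $\Delta'\to0$ uniformly by (F2), it then gives $\tau(z)=z-\Delta(z)/\phi(z)+o(\delta)$. Therefore
\[
Z(z)=z+u(z)+o(\delta),\qquad u(z)=\frac{\Delta(0)}{\phi(0)}-\frac{\Delta(z)}{\phi(z)}\,.
\]
The minimum in \eqref{eq:saZ} switches from its first to its second argument within $O(\delta)$ of $z=c$, so
\[
s_a(F)=1+\frac1\alpha\Big\{\frac1{c^2}\int_0^cz\,u(z)\,d\Phi(z)+(1-\Phi(c))\frac{u(q)}q\Big\}+o(\delta).
\]
Substituting $\Delta(z)=(1-z^2)\phi(z)/6$ in the linear term gives $u(z)=z^2/6$, hence \eqref{eq:gamma}. In the same way, linearizing the equation $F(\med+q\,\MAD)-F(\med-q\,\MAD)=1/2$ gives
\[
\MAD(F)=1-\frac{\Delta(q)-\Delta(-q)}{2q\phi(q)}+o(\delta).
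\]
This linear term vanishes on even functions, so $\gamma=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:cum}}]
We use the Appell tensors of $X$, which also play a central role in Balasubramanian and Kasiviswanathan (2026). For $\xi$ near zero put
\[
\Lambda(\xi)=\log\E e^{\xi\cdot X},\qquad e_\xi(x)=e^{\xi\cdot x-\Lambda(\xi)},\qquad A_k(x)=\nabla_\xi^ke_\xi(x)\big|_{\xi=0}.
\]
Then $A_0=1$, $A_1=x$, $A_2=xx^T-I$, and $\E A_k(X)=0$ for $k\ge1$. For a symmetric tensor $B$ we have $\partial_{x_j}\langle A_k,B\rangle=k\langle A_{k-1},B_j\rangle$, where $B_j$ is $B$ with its first index set to $j$. By \eqref{eq:KLS} and induction, $\E\langle A_k(X),B\rangle^2\le25^kk!^2|B|^2$. By duality, for real or complex $f$,
\begin{equation}\label{eq:bessel}
\big|\E[f(X)A_k(X)]\big|\le C\,(\E|f(X)|^2)^{1/2}.
\end{equation}
Differentiating $\nabla\Lambda(\xi)=\E[Xe_\xi(X)]$ gives $\kappa_{k+1}=\E[X\otimes A_k(X)]$. Hence
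\begin{equation}\label{eq:flat1}
|\kappa_k(u)|\le C|u|\qquad\text{and}\qquad|\kappa_k|\le C\sqrt d.
\end{equation}
For a symmetric matrix $B$ we also have
\[
\langle\nabla^2\Lambda,B\rangle=\E[X^TBX\,e_\xi(X)]-\nabla\Lambda^TB\,\nabla\Lambda.
\]
Differentiate this $j\ge1$ times at zero. The first term becomes $\E[(X^TBX-\operatorname{tr}B)A_j(X)]$, which has norm at most $C|B|$ by \eqref{eq:bessel}. The second becomes a bounded number of symmetrized products $\kappa_{l+1}^TB\,\kappa_{j-l+1}$. Here $\kappa_{l+1}$ is viewed as a $d\times d^l$ matrix, whose operator norm is bounded by \eqref{eq:flat1}. So contracting two indices of $\kappa_k$ with $B$ gives
\begin{equation}\label{eq:flat2}
|\kappa_k(B)|\le C|B|\qquad(k\ge3).
\end{equation}

Fix $k\ge3$, and let $M$ be $\kappa_k$ viewed as a $d^2\times d^{k-2}$ matrix. By \eqref{eq:flat1} and \eqref{eq:flat2}, $|MM^T|^2\le\|M\|_{\rm op}^2|M|^2\le Cd$. Let $D$ be $\kappa_k(Y)$ viewed as a $d\times d^{k-2}$ matrix. The entries of $DD^T$ are the quadratic forms
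\[
(DD^T)_{ab}=\sum_{i,j}Y_iY_j(MM^T)_{(i,a),(j,b)},
\]
so by \eqref{eq:KLS} their variances sum to at most $C|MM^T|^2\le Cd$. Moreover $u^T\E[DD^T]u=|\kappa_k(u)|^2\le C|u|^2$, so that $|\E DD^T|^2\le Cd$. It follows that $\E\|D\|_{\rm op}^4\le\E|DD^T|^2\le Cd$. Since $\Var|Y|^2\le Cd$ we have $|Y|/\sqrt d\to1$ in probability. The quantities in (T2) are bounded by $\|D\|_{\rm op}/|Y|=O_P(d^{-1/4})$, which proves (T2).

The vector $\kappa_3(Y,Y)$ has mean $\kappa_3(I)$, and the variances of its entries sum to at most $C|\kappa_3|^2$. By \eqref{eq:flat1} and \eqref{eq:flat2},
\begin{equation}\label{eq:k3}
\E|\kappa_3(Y,Y)|^2\le Cd.
\end{equation}
Thus $\kappa_3(Y,Y,Y)/d$ has mean $\beta$ and, by \eqref{eq:KLS}, variance at most $C/d$. Since $\beta$ is bounded, (T1) follows.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:fourier}}]
We apply \eqref{eq:KLS} to successive derivatives of the characteristic function. For uniformly random directions, a second order version of this device appears in Bobkov et al.\ (2020).

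For $z\in\R^d$ put $\chi_k(z)=\E[A_k(X)e^{iz\cdot X}]$, so that $|\chi_k|\le C$ by \eqref{eq:bessel}. Differentiating $x_le_\xi=\partial_{\xi_l}e_\xi+(\partial_l\Lambda)e_\xi$ at zero $k$ times gives
\begin{equation}\label{eq:rec}
\partial_l\chi_k=i(\chi_{k+1})_l+i\sum_{j=0}^{k-1}\binom kj\Sym\big((\kappa_{k-j+1})_l\otimes\chi_j\big),
\end{equation}
where the subscript $l$ fixes the first index. By \eqref{eq:flat1} this implies
\begin{equation}\label{eq:grad}
|\nabla\chi_k|\le|\chi_{k+1}|+C\sqrt d\sum_{j<k}|\chi_j|.
\end{equation}

Put $\hat Y=Y/\sqrt d$ and $\rho=|\hat Y|$. We evaluate all functions of $z$ at $z=t\hat Y$ and write $\|H\|=(\E|H(t\hat Y)|^2)^{1/2}$. Applying \eqref{eq:KLS} to $Y$, entry by entry, yields
\begin{equation}\label{eq:PY}
\|H-\E H\|\le\frac{5t}{\sqrt d}\,\|\nabla H\|.
\end{equation}
The exponential concentration implied by \eqref{eq:KLS} gives $\E[\rho^j;\rho>2]\le Ce^{-c_1\sqrt d}$ for each fixed $j$. We may therefore bound a factor $|z|$ by $2t$, at an exponentially small cost.

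Let $\tilde\chi_k$ be defined like $\chi_k$ with $Y$ in place of $X$, and evaluate it at $tX/\sqrt d$. By Fubini's theorem $\E\chi_k=\E[A_k(X)\tilde\chi_0]$. For $k\ge1$ we may center $\tilde\chi_0$ in this formula, so \eqref{eq:bessel} and the analog of \eqref{eq:PY} give
\begin{equation}\label{eq:mean}
|\E\chi_k|\le C\|\tilde\chi_0-\E\tilde\chi_0\|\le C\min\{\|\tilde\chi_0\|,\;t/\sqrt d\}.
\end{equation}

\emph{Low frequencies.} Let $0\le t\le\log d$, and write $\lesssim$ for inequality up to a factor $C(\log d)^C$. Define
\[
R=\chi_1-iz\chi_0,\qquad S=\chi_2+(zz^T-i\kappa_3(z))\chi_0,\qquad W=R+\tfrac12\kappa_3(z,z)\chi_0.
\]
With subscripts for entries, \eqref{eq:rec} gives
\begin{align*}
\nabla R&=i\chi_2+z\otimes\chi_1,\\
\partial_lS_{ab}&=i(\chi_3)_{abl}+i\delta_{al}R_b+i\delta_{bl}R_a+\big(iz_az_b+\kappa_3(z)_{ab}\big)(\chi_1)_l,\\
\nabla W&=iS+z\otimes R+\tfrac i2\,\kappa_3(z,z)\otimes\chi_1.
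\end{align*}
Inequality \eqref{eq:bessel} for $Y$ shows that $|\E[z\chi_0]|\le Ct/\sqrt d$ and $|\E[zz^T\chi_0]|\le t^2(C+\sqrt d)/d$. With \eqref{eq:flat1} and \eqref{eq:mean} it follows that $|\E R|+|\E S|\lesssim d^{-1/2}$.

We now apply \eqref{eq:PY} three times. First, $\|\nabla R\|\lesssim1$, so $\|R\|\lesssim d^{-1/2}$. Next, $\|\nabla S\|\lesssim1+\sqrt d\,\|R\|\lesssim1$, so $\|S\|\lesssim d^{-1/2}$. Finally, \eqref{eq:k3} gives $\|\kappa_3(z,z)\|\lesssim d^{-1/2}$. Hence $\|W\|+\|\nabla W\|\lesssim d^{-1/2}$ and $\|W-\E W\|\lesssim d^{-1}$. By the isotropy of $Y$,
\begin{equation}\label{eq:W}
\E|\hat Y\cdot W|\le\|W-\E W\|+|\E W|/\sqrt d\lesssim d^{-1}.
\end{equation}
The function $h(t)=\chi_0(t\hat Y)$ satisfies $h(0)=1$ and
\[
h'(t)=i\hat Y\cdot\chi_1=-\big(\rho^2t+\tfrac i2\kappa\rho^3t^2\big)h(t)+i\hat Y\cdot W.
\]
The homogeneous equation has the solution $h_0(t)=\exp(-(\rho t)^2/2-i\kappa(\rho t)^3/6)$, whose modulus decreases. By variation of constants, $|h(t)-h_0(t)|\le\int_0^t|\hat Y\cdot W(u\hat Y)|\,du$. We conclude that
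\begin{equation}\label{eq:low}
\E\int_0^{\log d}|h-h_0|\,\frac{dt}t\lesssim d^{-1},\qquad\E\int_0^{\log d}|R(t\hat Y)|\,dt\lesssim d^{-1/2}.
\end{equation}

\emph{High frequencies.} Let $1\le t\le2c_0d^{1/4}$. Put $N_k=\max\{\|\chi_k\|,\|\tilde\chi_k\|\}$ and $\psi(t)=\E\chi_0=\E\tilde\chi_0$. Inequalities \eqref{eq:grad}--\eqref{eq:mean} also hold with $X$ and $Y$ interchanged. They give $N_4\le C$ and
\[
N_0\le|\psi|+\frac{Ct}{\sqrt d}N_1,\qquad N_k\le Ct\sum_{j<k}N_j+\frac{Ct}{\sqrt d}N_{k+1}\quad(k=1,2,3).
\]
For $\lambda\ge1$, the quantity $N=\max_{k\le3}(\lambda t)^{-k}N_k$ therefore satisfies
\[
N\le|\psi|+\Big(\frac C\lambda+\frac{C\lambda t^2}{\sqrt d}\Big)N+\frac C{t^2\sqrt d}\,.
\]
Choosing first $\lambda$ large and then $c_0$ small, we obtain
\begin{equation}\label{eq:N}
N\le2|\psi|+\frac C{t^2\sqrt d}\,.
\end{equation}
To bound $\psi$, write $\psi'+t\psi=-t\,\E[(\rho^2-1)\chi_0]+i\,\E[\hat Y\cdot R]$. The first term is at most $CtN_0/\sqrt d$ in modulus. Since $\E\hat Y=0$, the second is at most
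\[
\|R-\E R\|\le\frac{Ct}{\sqrt d}(N_2+tN_1)+Ce^{-c_1\sqrt d}.
\]
Using \eqref{eq:N} and decreasing $c_0$ if necessary,
\[
|\psi'+t\psi|\le\frac{Ct^3}{\sqrt d}N+Ce^{-c_1\sqrt d}\le\frac t2|\psi|+\frac{Ct}d\,.
\]
Gronwall's inequality, started at $t=1$, gives $|\psi(t)|\le Ce^{-t^2/4}+C/d$. For $\log d\le t\le2c_0d^{1/4}$ we thus have $N\le C/(t^2\sqrt d)$, so that
\[
\E|h(t)|\le\frac C{t^2\sqrt d},\qquad\E|R(t\hat Y)|\le N_1+tN_0\le\frac C{t\sqrt d}\,.
\]
Over this range, $\int|h|\,dt/t$ has expectation $o(d^{-1/2})$ and $\int|R|\,dt$ has expectation $O(d^{-1/2}\log d)$. The event $1/2\le\rho\le2$ has probability tending to one, and on it the contribution of $h_0$ to this range is negligible. Adding \eqref{eq:low} and changing variables from $t$ to $\rho t$ gives (T3).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:edge}(i)}]
By (F1), any limit is isotropic and log-concave, and its cumulants are the limits of those of $(\theta\cdot X,w\cdot X)$. By (T2), all its cumulants of order at least three that involve the first coordinate vanish. Its moment generating function is analytic near the origin, so there it factors as $e^{t^2/2}\,\E e^{uV}$.
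\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:edge}(ii)}]
Write $v=(\theta+aw)/\sqrt{1+a^2}$ with a unit vector $w\perp\theta$ and $a\ge0$, so that $a=(1+o(1))|v-\theta|$. Let $f$ be the density of $(U,V)=(\theta\cdot X,w\cdot X)$. Put
\[
F_b(r)=\Pr(U+bV\le r),\qquad g_{j,b}(r)=\int x^jf(r-bx,x)\,dx.
\]
All estimates below are uniform for $r$ in bounded sets, and derivatives are one-sided where necessary.

\emph{Step 1: convergence of derivatives.} We claim that, uniformly in $0\le b\le a$,
\begin{equation}\label{eq:der}
g_{0,b}'\to\phi',\qquad g_{1,b}'\to0,\qquad g_{2,b}'\to\phi'.
\end{equation}
Take any $b=b_d\in[0,a]$. By (F1) and part (i), it suffices to consider a subsequence along which $(U,V)$ converges weakly to an independent pair $(G,V_\infty)$. For $j=0$ the claim is (F2). For $j=1,2$, replace $x^j$ in the definition of $g_{j,b}$ by $(x_+)^j$ or $(x_-)^j$. The resulting functions of $r$ are log-concave by Pr\'ekopa's theorem. As measures they converge weakly to $\E[(V_\infty)_\pm^j]\,\phi(r)\,dr$, and these coefficients are positive. By (F2) the functions and their derivatives converge. Now \eqref{eq:der} follows from $\E V_\infty=0$ and $\E V_\infty^2=1$.

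\emph{Step 2: Fourier inversion.} Fix an even Schwartz function $K$ with integral one whose Fourier transform is supported in $[-1,1]$. Put $K_T(x)=TK(Tx)$, with $T$ as in (T3). Let
\[
E(r)=\Phi(r)+\frac\kappa6(1-r^2)\phi(r),\qquad\Delta=F_0-E.
\]
The Fourier transform of $E'$ is $e^{-t^2/2}(1-i\kappa t^3/6)$. It differs from $e^{-t^2/2-i\kappa t^3/6}$ by at most $\kappa^2t^6e^{-t^2/2}$, where $\kappa^2=O(1/d)$ by (T1). The Fourier transform of $g_{1,0}$ is $\E[Ve^{itU}]=w\cdot\E[(X-it\theta)e^{itU}]$. By Fourier inversion and (T3),
\[
\Delta*K_T=o(d^{-1/2}),\qquad g_{1,0}*K_T=o(d^{-1/4}).
\]
By Step 1, the functions $\Delta'$ and $g_{1,0}$ are bounded and Lipschitz with constant $o(1)$ on every bounded interval. Moreover $\Delta$ is bounded, $\int|g_{1,0}|\le1$ and $\int xK(x)\,dx=0$. Taylor's formula for $|x|\le1$ and the rapid decay of $K_T$ for $|x|>1$ then give $\Delta-\Delta*K_T=o(T^{-2})$ and $g_{1,0}-g_{1,0}*K_T=o(T^{-1})$. Since $T=c_0d^{1/4}$,
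\begin{equation}\label{eq:F0}
F_0=E+o(d^{-1/2}),\qquad g_{1,0}=o(d^{-1/4}).
\end{equation}

\emph{Step 3: turning the direction.} Let $\zeta$ be smooth with compact support and put $\Psi(x)=\int_x^\infty\zeta$. Then $\int\zeta F_a=\E\Psi(U+aV)$. Taylor's formula in $a$ and an integration by parts show that this equals
\[
\int\zeta F_0-a\int\zeta g_{1,0}+\int_0^a(a-b)\int\zeta g_{2,b}'\;db.
\]
By \eqref{eq:der} we obtain $F_a=F_0-ag_{1,0}+a^2\phi'/2+o(a^2)$, first almost everywhere and then everywhere by continuity. Using \eqref{eq:F0} and $2ad^{-1/4}\le a^2+d^{-1/2}$,
\[
F_a(r)=E(r)-\frac{a^2}2\,r\phi(r)+o(d^{-1/2}+a^2).
\]
Now $\Pr(v\cdot X\le r)=F_a(r\sqrt{1+a^2})$, and $E(r\sqrt{1+a^2})=E(r)+a^2r\phi(r)/2+o(a^2)$. The terms of order $a^2$ cancel, and (T1) lets us replace $\kappa$ by $\beta/\sqrt d$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:first}}]
By (A1) and (F1) there is a constant $C_1$ such that $|m|\le C_1$ and $1/C_1\le s\le C_1$ on the isotropic members of $\LC$. Hence, for $y\ne0$ and $\theta=y/|y|$,
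\begin{equation}\label{eq:hom}
\left|O(y;P)-\frac{|y|}{\inf_{w\perp\theta}s(\theta\cdot X+w\cdot X)}\right|\le C_1^2.
\end{equation}
Both $s(G+w\cdot X)$ and, for $w\perp\theta$, $s(\theta\cdot X+w\cdot X)$ are within a factor $C_1$ of $\sqrt{1+|w|^2}$. So $1/C_1\le\sigma(P)\le C_1$, and both infima can be restricted to $|w|\le C_1^2$. Let $w^*$ be a nonrandom vector at which $\sigma(P)$ is attained. Since $\E(w^*\cdot Y)^2\le C_1^4$, we have $w^*\cdot Y/|Y|\to0$ in probability.

Place all $Y=Y_d$ on one probability space. Lemmas \ref{lem:cum} and \ref{lem:fourier} involve countably many limits. So every subsequence has a further subsequence along which, almost surely, $Y_d$ is typical and $w^*\cdot\theta\to0$. It suffices to prove the result for a deterministic sequence with these properties.

By Proposition \ref{prop:edge}(i), compactness and the continuity of $s$,
\[
s(\theta\cdot X+w\cdot X)-s(G+w\cdot X)\to0
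\]
uniformly over $w\perp\theta$ with $|w|\le C_1^2$. The infimum in \eqref{eq:hom} is thus at least $\sigma(P)-o(1)$. For $w=w^*-(w^*\cdot\theta)\theta$, compactness and continuity also give $s(G+w\cdot X)=\sigma(P)+o(1)$. So the infimum equals $\sigma(P)+o(1)$. Since $|y|\to\infty$, the theorem follows from \eqref{eq:hom}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:second}}]
As in the previous proof, it suffices to consider a typical sequence $y$, with direction $\theta$, and an arbitrary sequence $b$ with $|b|\le r_d$. Put $x=y+b$, and let $v^*$ attain the supremum in $O(x;P)$.

We first show that $|v^*-\theta|\to0$. Write $v^*=\theta\cos\omega+w\sin\omega$ with a unit vector $w\perp\theta$ and $0\le\omega\le\pi$. Consider any subsequence along which $\omega\to\omega_0$ and $(\theta\cdot X,w\cdot X)$ converges weakly. By Proposition \ref{prop:edge}(i),
\[
\frac{O(x;P)}{\sqrt d}\to\frac{\cos\omega_0}{s(G\cos\omega_0+V\sin\omega_0)}\,.
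\]
Taking $v=\theta$ in \eqref{eq:O} shows that this limit is at least one. Hence $\cos\omega_0>0$ and $s(G+V\tan\omega_0)\le1$. By (A2) this forces $\omega_0=0$.

Now let $v$ be any sequence of unit vectors with $|v-\theta|\to0$. Proposition \ref{prop:edge}(ii) and (A1)--(A3) give $m(v\cdot X)\to0$ and
\[
s(v\cdot X)=1+\gamma\beta/\sqrt d+o(d^{-1/2}+|v-\theta|^2).
\]
Put $u=x/|x|$, so that $v\cdot x=|x|-|x|\,|v-u|^2/2$. Since $v\cdot x/\sqrt d\to1$ and $\beta$ is bounded,
\[
\frac{v\cdot x-m(v\cdot X)}{s(v\cdot X)}=|x|-\gamma\beta-\frac{|x|}2|v-u|^2+o\big(1+\sqrt d\,|v-\theta|^2\big).
\]
We have $|v-\theta|^2\le2|v-u|^2+2|u-\theta|^2$ and $|u-\theta|\le2|b|/|y|$. The right hand side therefore equals
\[
|x|-\gamma\beta-\Big(\frac12+o(1)\Big)\sqrt d\,|v-u|^2+o\big(1+|b|^2/\sqrt d\big).
\]
The choice $v=u$ gives the required lower bound on $O(x;P)$, and $v=v^*$ gives the upper bound. This proves \eqref{eq:shift}, and $b=0$ gives the first statement.
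\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:vol}}]
Theorem \ref{th:first} with $Q=P$ gives $t_d\ge(1-o(1))\sqrt d/\sigma(P)$. Now let $Q$ be uniform on the centered ball of radius $\sqrt{d+2}$, which is isotropic. For fixed $0<\delta<1$, Theorem \ref{th:first} and \eqref{eq:hom} give
\[
O((1-\delta)Y;P)=(1-\delta+o_P(1))\sqrt d/\sigma(P).
\]
So $\{O\le t_d\}$ contains a fraction $1-o(1)$ of the ball of radius $(1-\delta)\sqrt{d+2}$. Take $d$th roots and let $\delta\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:power}}]
The probability that $-X$ lies in the support of $P$ is $(1-e^{-2})^d$. Since $\E X_1^3=2$, we have $\beta=4$ for inliers and $\beta=-4$ for mirror images. Since $\Var X_1^2=8$, the central limit theorem shows that $|X|-\sqrt d$ tends to $N(0,2)$. By Theorem \ref{th:second},
\[
\DO(\pm X;P)-\sqrt d\to N(\mp4\gamma,2),\qquad\SDO(\pm X;P)-\sqrt d\to N(0,2)
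\]
in distribution. For both measures,
\[
\sqrt d\,\big(\log(0.1+O)-\log\sqrt d\big)=0.1+O-\sqrt d+o_P(1).
\]
The median and MAD are weakly continuous at gaussian laws. So the DO cutoff is $\sqrt d-4\gamma+\sqrt2\,\Phi^{-1}(0.995)+o(1)$, and the SDO cutoff is the same without the term $-4\gamma$. This gives the two limits.

The square of $\CDO(\pm X)$ is a sum of $d$ independent and identically distributed terms with finite variance and some mean $a_\pm$. By the same argument the CDO cutoff is $\sqrt{a_+d}+O(1)$, so it suffices to show that $a_->a_+$. The median of $X_1$ is $m_0=\log2-1$, and both $X_1$ and $-X_1$ have second moment $1+m_0^2$ about $m_0$. The part contributed by values below $m_0$ is $m_0^2$ for $X_1$ and $4e^{-2}$ for $-X_1$. Hence
\[
a_--a_+=(4e^{-2}-m_0^2)(s_b^{-2}-s_a^{-2}),
\]
in which the first factor is positive. For $0<p<1/2$ the quantiles of order $1/2+p$ and $1/2-p$ lie at distances $-\log(1-2p)$ and $\log(1+2p)$ from the median. The former is larger, so $s_a>s_b$ by \eqref{eq:saZ}.
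\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:sample}}]
Let $\delta$ be $1/n$ plus the supremum of $|P_n(H)-P(H)|$ over all halfspaces $H$. Halfspaces have Vapnik-Chervonenkis dimension $d+1$, so $\delta=O_P(\varepsilon+\sqrt{d/n})$.

An isotropic law in $\LC$ has a density that is bounded above, and bounded below between its quantiles of order $1/8$ and $7/8$, by positive universal constants. So the median and quartiles of every unit projection change by $O(\delta)$ when $P$ is replaced by $P_n$. The same holds for the MAD, because at least one of the points $\med\pm q\,\MAD$ lies between the quartiles.

The function $x\mapsto\min\{(x-\med)_+^2/c^2,s_{o,a}^2\}$ is monotone and bounded. It is Lipschitz in $(\med,s_{o,a})$ on bounded sets, uniformly in $x$. Hence $s_a$ also changes by $O(\delta)$. The finite-sample conventions for the half samples only change quantile levels and normalizing factors by $O(1/n)$. As the population medians are bounded and the population scales are bounded below, each ratio in \eqref{eq:O} changes by $O(\delta)(1+|y|)$.
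\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Balasubramanian, K. and Kasiviswanathan, S. (2026). A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures. arXiv:2610.07728.
\item Bizeul, P., Klartag, B. and Lehec, J. (2026). Presenting a proof of the Kannan-Lov\'asz-Simonovits conjecture. arXiv:2610.05474.
\item Bobkov, S.G., Chistyakov, G.P. and G\"otze, F. (2020). Poincar\'e inequalities and normal approximation for weighted sums. \emph{Electronic Journal of Probability} 25.
\item Briend, S., Lugosi, G. and Oliveira, R.I. (2023). On the quality of randomized approximations of Tukey's depth. arXiv:2309.05657.
\item Brys, G., Hubert, M. and Rousseeuw, P.J. (2005). A robustification of independent component analysis. \emph{Journal of Chemometrics} 19, 364--375.
\item Cule, M. and Samworth, R. (2010). Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. \emph{Electronic Journal of Statistics} 4, 254--270.
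\item Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. \emph{Annals of Statistics} 12, 793--815.
\item Donoho, D.L. (1982). Breakdown properties of multivariate location estimators. Qualifying paper, Harvard University.
\item Dyckerhoff, R. (2004). Data depths satisfying the projection property. \emph{Allgemeines Statistisches Archiv} 88, 163--190.
\item Hall, P. and Li, K.-C. (1993). On almost linearity of low dimensional projections from high dimensional data. \emph{Annals of Statistics} 21, 867--889.
\item Jiang, H., Lee, Y.T. and Vempala, S.S. (2020). A generalized central limit conjecture for convex bodies. In \emph{Geometric Aspects of Functional Analysis}, Springer.
\item Klartag, B. (2007). A central limit theorem for convex sets. \emph{Inventiones Mathematicae} 168, 91--131.
\item Leeb, H. (2013). On the conditional distributions of low-dimensional projections from high-dimensional data. \emph{Annals of Statistics} 41, 464--483.
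\item Letwin, B. (2026). The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.
\item Lewis, T. and Thompson, J.W. (1981). Dispersive distributions, and the connection between dispersivity and strong unimodality. \emph{Journal of Applied Probability} 18, 76--90.
\item Mardia, K.V. (1970). Measures of multivariate skewness and kurtosis with applications. \emph{Biometrika} 57, 519--530.
\item Rousseeuw, P.J., Raymaekers, J. and Hubert, M. (2016). A measure of directional outlyingness with applications to image data and video. arXiv:1608.05012.
\item Stahel, W.A. (1981). \emph{Robuste Sch\"atzungen: infinitesimale Optimalit\"at und Sch\"atzungen von Kovarianzmatrizen}. PhD thesis, ETH Z\"urich.
\item Zuo, Y. (2003). Projection-based depth functions and associated medians. \emph{Annals of Statistics} 31, 1460--1490.
\end{list}

\end{document}
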